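# One Spare Client per Round Matches Gradient Balancing in Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In Federated Learning (FL) with regularized participation, each of $N$ clients trains once per epoch, $S$ at a time. Li, Lyu and Liu (2025) obtained a better convergence bound for gradient balancing (FL-GraB) than for random client order. However, FL-GraB must dictate when every client trains. We ask how much of this control is necessary. In our model clients arrive in random order, and once every $M$ clients the server may choose between two arrivals and postpone the other. For $S\mid M$ and $M\le N^{0.49}$, we prove that the optimal worst-case order error is $\Theta(M\log N)$, independently of the dimension. The algorithm uses only ordinary local updates and a constant number of stored vectors. With one spare client per round ($M=S$), it attains the rate of FL-GraB up to a logarithm and has no warm-up term. Lower bounds show that, up to logarithms, fewer spare clients give a worse rate, and that with two or more local steps full control of the order gives no better rate.

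## 1 Introduction

Consider minimizing
$$f(x)=\frac1N\sum_{i=1}^N f_i(x),\qquad x\in\mathbb R^d,$$
where $f_i$ belongs to client $i$. Under regularized participation, epoch $q$ visits the clients in an order $\pi_q$, in rounds of $S$. Li, Lyu and Liu (2025) bound the convergence rate through the *order error*
$$\bar\varphi_q=\max_{t\in\{S,2S,\dots,N\}}\Big\|\sum_{j\le t}\big(\nabla f_{\pi_q(j)}(x_q)-\nabla f(x_q)\big)\Big\|_\infty .$$
Suppose that client gradients lie within $\varsigma$ of their mean. A random order (FL-RR) then has order error $\tilde O(\sqrt N\varsigma)$. Their method FL-GraB reduces its contribution to the level $\tilde O(S\varsigma)$, which local training costs anyway.

These methods make very different demands on the server. FL-RR takes clients as they check in. FL-GraB must summon specified clients in every round, which a cross-device server can rarely do. Such a server can, however, invite a few more clients than it needs and tell some to return later (Bonawitz et al., 2019). This suggests the question:

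> *How much control over a random arrival order does the server need to obtain the rate of FL-GraB?*

We show that one binary choice per round is enough. The server takes the next $S+1$ arrivals, keeps the first $S-1$, and keeps one of the last two.

Balancing alone does not give this. Even if every place is contested by two clients, the accepted sum is half the sum of all arrivals plus a signed sum of differences. Balancing makes the second term small and leaves the first at $\sqrt N\varsigma$. The signs must instead *cancel* the first term, in every coordinate, while acting on only a $1/S$ fraction of the places.

**Table 1.** Upper bounds on $\min_{q<Q}\|\nabla f(x_q)\|^2$, without constants and logarithms. The first two rows are from Li et al. (2025). Here $F_0$ bounds the initial gap, $L_2$ is the Euclidean smoothness constant, and $L=L_{2,\infty}\in[L_2,\sqrt d\,L_2]$.

| Method | Control | Upper bound |
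|---|---|---|
| FL-RR | none | $\frac{L_2F_0}{Q}+\big(\frac{L_2F_0(S+\sqrt N)\varsigma}{NQ}\big)^{2/3}$ |
| FL-GraB | the whole order | $\frac{LF_0+(LF_0\varsigma)^{2/3}}{Q}+\big(\frac{LF_0S\varsigma}{NQ}\big)^{2/3}$ |
| FL-Spare (Theorem 2) | one binary choice per $M$ clients | $\frac{LF_0}{Q}+\big(\frac{LF_0(S+M)\varsigma}{NQ}\big)^{2/3}$ |

The paper makes three contributions.

- **Order error (Theorem 1).** We determine the best order error under limited control, up to an absolute constant.
- **Convergence (Theorem 2).** We prove the last row of Table 1. The choices use the actual local updates, which themselves depend on earlier choices.
- **Optimality (Theorem 3).** The term $M$ is necessary for every rule in our model, and the term $S$ is necessary for every client order.

## 2 Convergence Analysis

*Notations.* The Euclidean norm is $\|\cdot\|$. The letters $C,C_0,C_1,c_1$ denote positive absolute constants. The value of $C$ may change between lines, and $C_0$ is fixed and sufficiently large. Throughout, $N\ge2$, $S\mid N$ and $\delta\in(0,1/2]$.

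### 2.1 Setup

**Assumption 1.** There are $L,\varsigma,F_0>0$ such that $f(x_0)-\inf f\le F_0$ and, for all $i,x,y$,
$$\|\nabla f_i(x)-\nabla f_i(y)\|\le L\|x-y\|_\infty,\qquad \|\nabla f_i(x)-\nabla f(x)\|\le\varsigma .$$

These are the assumptions used for FL-GraB. Training also follows Li et al. (2025), with global step size one. An epoch has $N$ *seats*, and each $S$ consecutive seats form a round. A client receiving the current model $w$ computes
$$w_0=w,\qquad w_{k+1}=w_k-\gamma\nabla f_i(w_k),\qquad g_i=\frac1K\sum_{k=0}^{K-1}\nabla f_i(w_k).$$
We call $g_i$ its *report*. Put
$$\alpha=\gamma K/S,\qquad \tau=\alpha N,\qquad \kappa=L\tau .$$
After each round, the server subtracts $\alpha$ times the sum of the $S$ seated reports from $w$. Epoch $q$ starts at $x_q$ and ends at $x_{q+1}$.

**Definition 1 (Arrival protocol with period $M$).** An epoch consists of *sweeps*. In a sweep, the $n$ clients not yet seated arrive in a fresh uniformly random order.

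- If $n\le M$, all are seated and the epoch ends.
- Otherwise the sweep fills $A=M\lfloor n/(M+1)\rfloor$ seats. Its seats $M,2M,\dots,A$ are *contested*: the next two arrivals report, and the server seats one of them. Every other seat goes to the next arrival.

The losers, whose reports do not enter the model, wait for the next sweep. So do the at most $M$ clients who were not reached.

Every client is seated exactly once per epoch, and at most $N/M$ reports are discarded. Note that $n/4\le A<n$.

### 2.2 Order Error

For each sweep, each client has an independent fair bit, its *label*. A reporting client also sends the label for its next sweep, so that the server can average reports by that label. The server keeps two running sums. The sum $s^1$ collects the fluctuations of clients labeled $0$ and is steered by contests between clients labeled $1$. The sum $s^0$ does the reverse.

**Algorithm 1 (One sweep with $n>M$).** The inputs are a tolerance $E$ and centers $m^0,m^1$. Set $c=\varsigma E$ and $s^0=s^1=0$. At each seat, let $g,b$ be the report and label of the first arrival. At a contested seat, let $g',b'$ be those of the second.

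1. If the seat is uncontested or $b'\ne b$, seat the first arrival and add $g-m^b$ to $s^{1-b}$.
2. Otherwise put $\hat v=(g-g')/2$. Draw $\epsilon=1$ with probability $\frac12-\frac{\langle s^b,\hat v\rangle}{2c}$, clipped to $[0,1]$, and $\epsilon=-1$ otherwise. Seat the first arrival if $\epsilon=1$ and the second if $\epsilon=-1$. Add $\epsilon\hat v$ to $s^b$, and add $(g+g')/2-m^b$ to $s^{1-b}$.

For the next sweep, $m^b$ is the mean report of the losers whose next label is $b$. If there are none, it is the report of any loser.

We first consider clients who always report fixed vectors $z_i$.

**Theorem 1.**

**(a)** Let $z_1,\dots,z_N\in\mathbb R^d$ sum to zero and satisfy $\|z_i\|\le\varsigma$. Run an epoch with Algorithm 1 and $E=C_0M\varsigma\log(40N^4/\delta)$, taking the means of the two label classes as the first centers. With probability at least $1-\delta$,
$$\max_{t\le N}\Big\|\sum_{j\le t}z_{\pi(j)}\Big\|_\infty\le CM\varsigma\log(N/\delta).$$

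**(b)** Let $S\mid M$, and let $N\ge C_1M^2$ be even. Take $d=1$, with half of the $z_i$ equal to $\varsigma$ and half equal to $-\varsigma$. For every rule for deciding contests, even one that knows future arrivals, with probability at least $1/2$,
$$\max_{t\in\{S,2S,\dots,N\}}\Big|\sum_{j\le t}z_{\pi(j)}\Big|\ge c_1M\varsigma\log(N/M^2).$$

The proof of (a) exposes the contests backwards in time. Exposing the contests that steer $s^1$ never reveals a client labeled $0$. The unrevealed clients therefore retain, in every direction, at least a constant fraction of the variance that must be canceled.

### 2.3 Main Theorem

**Algorithm 2 (FL-Spare).** In a preliminary pass, every client reports $\nabla f_i(x_0)$. Treat these as the seated reports of epoch $-1$. Let $\bar g_q$ be the mean seated report of epoch $q-1$, and set
$$\Lambda=\log(40N^4Q/\delta),\qquad E_*=(S+C_0M\Lambda)\varsigma,$$
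$$E_{-1}=0,\qquad E_q=E_*+N\|\bar g_q\|+\tfrac12E_{q-1}.$$
Epoch $q$ uses Algorithm 1 with tolerance $E_q$. In its first sweep, $m^b$ is the mean of the seated reports from epoch $q-1$ of the clients now labeled $b$.

All centers are running averages, so the server stores $O(d)$ numbers. A client stores one label between reports.

**Theorem 2.** Under Assumption 1, if $\kappa\le1/3600$, then with probability at least $1-\delta$,
$$\frac1Q\sum_{q<Q}\|\nabla f(x_q)\|^2\le\frac{4LF_0}{\kappa Q}+\frac{1296\,\kappa^2E_*^2}{N^2}.$$
For $\kappa=\min\{1/3600,\ (LF_0N^2/(QE_*^2))^{1/3}\}$, the right side is
$$O\left(\frac{LF_0}{Q}+\Big(\frac{LF_0\,\varsigma\,(S+M\log(NQ/\delta))}{NQ}\Big)^{2/3}\right).$$

### 2.4 Lower Bound

**Theorem 3.** Let $N$ be even, and consider either of two settings.

1. The orders $\pi_q$ are chosen without any restriction, and $K\ge2$. Put $H=S$.
2. The orders come from Definition 1, where $S\mid M$ and $N\ge C_1M^2\log(NQ)$. Put $H=M$.

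For all $L,F_0,\varsigma>0$ and every constant step size with $\kappa\le1$, there is an instance in $\mathbb R^2$ satisfying Assumption 1 on which every rule has, with probability at least $1/2$,
$$\min_{q<Q}\|\nabla f(x_q)\|^2\ge c_1\min\left\{LF_0,\ \frac{LF_0}{Q}+\Big(\frac{LF_0H\varsigma}{NQ}\Big)^{2/3}\right\}.$$

The instance may depend on the step size. The range $\kappa\le1$ contains the step sizes analyzed for FL-GraB.

## 3 Case Studies

The optimality statements below refer to the settings of Theorem 3, with bounds below $LF_0$.

**Example 1 (One spare client per round).** For $M=S$, every round except the last of an epoch invites $S+1$ clients, who train in parallel. Theorem 2 matches the bound of FL-GraB up to a logarithm, without its term $(LF_0\varsigma)^{2/3}/Q$.

**Example 2 (Fewer spare clients).** One spare client every $k$ rounds means $M=kS$. By Theorems 2 and 3, the second term of the optimal rate grows by the factor $k^{2/3}$, up to a logarithm.

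**Example 3 (Logarithmically many spare clients).** If $S\ge\Lambda$, take $M=\lfloor S/\Lambda\rfloor$. The logarithm in Theorem 2 disappears. For $K\ge2$, the resulting rate is optimal among *all* client orders, up to an absolute constant.

**Example 4 (SGD).** For $S=K=M=1$, choosing between two random examples at each step gives the rate of GraB. For fixed vectors, Theorem 1 produces an order with error $O(\varsigma\log N)$ using at most $3N$ vector reads, including those for the first centers.

## 4 Conclusion

The gain of gradient balancing in FL is available to a server that cannot schedule any particular client. One postponement per round suffices and, up to logarithms, is necessary. Our results assume uniformly random arrivals, exact local gradients and global step size one. For $M\ge S$, a factor $\log^{2/3}(NQ)$ remains between the convergence bounds.

# Appendix

## A Related Work

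*Ordering with full control.* GraB and its variants (Lu et al., 2022; Cooper et al., 2023; Li et al., 2025) combine the walk of Alweiss et al. (2021) with the reordering of Harvey and Samadi (2014). We borrow from these works the sign probabilities, pair differences, stale means and the recursion across epochs. In the online Steinitz problem of Russo and Wei (2026), an arriving vector may be placed in any free position. All these ordering methods may move every vector.

*Limited choice.* Our model is related to two-choice and $(1+\beta)$-choice allocation (Azar et al., 1999; Peres et al., 2015), with $\beta=1/M$. The closest discrepancy result is that of Dwivedi et al. (2019). They discard a $\beta$ fraction of independent uniform points in $[0,1]^d$ and obtain box discrepancy of order $\beta^{-1}\log^{2d+1}N$ for fixed $d$. Smirnov and Vershynin (2025) control a randomly signed walk by discarding steps. In Theorem 1 the vectors are arbitrary, have no sign symmetry, and must all be used exactly once. In FL, Cho et al. (2022) choose high-loss clients from a random candidate set, which biases participation.

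*Techniques.* Lemma 1 is the contraction behind the self-balancing walk; see also Dwivedi and Mackey (2024). The two labels are a form of cross-fitting (Chernozhukov et al., 2018).

## B Helper Lemmas

**Lemma 1.** Let $\|v_j\|^2\le c$ and $T_j=I-v_jv_j^\top/c$. For a unit vector $\theta$, put $\theta_j=T_{j+1}\cdots T_t\theta$. Then $\|T_j\|\le1$ and, for all real $a_j$,
$$\sum_{j\le t}\langle\theta_j,v_j\rangle^2\le c,\qquad \Big\|\sum_{j\le t}a_jT_t\cdots T_{j+1}v_j\Big\|\le\Big(c\sum_{j\le t}a_j^2\Big)^{1/2}.$$

*Proof.* For every $u$, expansion gives $\|T_ju\|^2\le\|u\|^2-\langle u,v_j\rangle^2/c$. Take $u=\theta_j$ and sum to get the first inequality. For the second, take the inner product with an arbitrary unit $\theta$ and use Cauchy–Schwarz. ∎

**Lemma 2.** Let $\sigma$ be a uniform permutation of $[m]$, and let $X=\sum_ka_{k,\sigma(k)}$. Suppose that $\sum_ia_{k,i}=0$ for every $k$, that $\|a_{k,i}\|\le a$, and that $\Lambda\ge1$.

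(a) For real entries, with probability at least $1-4e^{-\Lambda}$,
$$|X|\le C\Big(\frac\Lambda m\sum_{k,i}a_{k,i}^2\Big)^{1/2}+C\Lambda a.$$

(b) For vector entries, $\|X\|\le Ca\sqrt{m\Lambda}$ with probability at least $1-e^{-\Lambda}$.

*Proof.* Part (a) is Bernstein's inequality for permutations (Bercu et al., 2015, Theorem 4.3). For (b), distinct $k,l$ satisfy
$$\mathbb E\langle a_{k,\sigma(k)},a_{l,\sigma(l)}\rangle=-\frac{\sum_i\langle a_{k,i},a_{l,i}\rangle}{m(m-1)}\le\frac{a^2}{m-1}.$$
Hence $\mathbb E\|X\|^2\le2ma^2$. A transposition changes $\|X\|$ by at most $4a$. Apply Azuma's inequality to the martingale that reveals $\sigma$ one entry at a time. ∎

## C Theorem 1

For use in Theorem 2, we allow reports to differ from fixed *anchors* $z_i$. The differences may depend on the arrival order, the labels and all earlier choices.

### C.1 Order Error in One Sweep

Consider $n>M$ clients whose anchors lie in a ball of radius $\varsigma$ and have mean $\mu$. Let $G_b$ be the set of clients labeled $b$, with size $n_b$ and anchor mean $\mu^b$. Call the centers *accurate* if $n_b\|m^b-\mu^b\|\le E/50$ for each nonempty $G_b$.

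**Lemma 3.** Let $\Lambda\ge1$, $E\ge C_0M\Lambda\varsigma$ and $\rho=E/(100n)$. With probability at least $1-40n^3e^{-\Lambda}$, the following holds for all $t\le A$. If the centers are accurate and all reports for seats $1,\dots,t$ are within $\rho$ of their anchors, then
$$\Big\|\sum_{j\le t}(z_{\pi(j)}-\mu)\Big\|_\infty\le E.$$

*Proof.* The claim is trivial if $E\ge2n\varsigma$, so assume $E<2n\varsigma$. Then $n\ge C_0\Lambda/2$ and $\rho\le\varsigma/50$. Note that the labels, listed by arrival position, are independent fair bits and are independent of the arrival order.

**Step 1: the two class means.** The seated client always has the label of the first arrival for its seat. Thus the number $W_t$ of labels $1$ in the first $t$ seats is binomial. Apply Hoeffding's inequality, and Lemma 2(b) conditionally on the labels by position. Except with probability $(2n+3)e^{-\Lambda}$, for all $t$,
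$$|W_t-t/2|\le\sqrt{n\Lambda},\qquad |n_1-n/2|\le\sqrt{n\Lambda},$$
$$\frac{n_0n_1}{n}\|\mu^1-\mu^0\|=\Big\|\sum_{i\in G_1}(z_i-\mu)\Big\|\le C\varsigma\sqrt{n\Lambda}.$$
On this event $n_0,n_1\ge n/4$, and
$$\Big\|\sum_{j\le t}(\mu^{b_j}-\mu)\Big\|=\Big|W_t-\frac{tn_1}{n}\Big|\,\|\mu^1-\mu^0\|\le C\Lambda\varsigma\le\frac E{100},\tag{1}$$
where $b_j$ is the label of $\pi(j)$.

**Step 2: an ideal walk.** We treat $s=s^1$; the other sum is symmetric. Write its update as
$$s_t=s_{t-1}+\epsilon_t\hat v_t+\hat u_t.$$
Here $\epsilon_t$ and $\hat v_t$ are zero unless seat $t$ is contested with labels $(1,1)$. The vector $\hat u_t$ is the increment of $s^1$ when $b_t=0$, and is zero otherwise.

Define $v_t,u_t$ in the same way, with anchors replacing reports and $\mu^0$ replacing $m^0$. Let $\xi_t$ be $\epsilon_t$ minus its conditional mean given the order, the labels and the earlier signs. Put
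$$T_t=I-v_tv_t^\top/c,\qquad y_0=0,\qquad y_t=T_ty_{t-1}+\xi_tv_t+u_t.$$
Since $\|v_t\|^2\le\varsigma^2\le c$, Lemma 1 applies. Fix $t$ and a unit vector $\theta$. Then
$$\langle\theta,y_t\rangle=\sum_{j\le t}\xi_j\langle\theta_j,v_j\rangle+\sum_{j\le t}\langle\theta_j,u_j\rangle.\tag{2}$$

Given the order and labels, the first sum is a martingale with fixed coefficients, and each $\xi_j$ has conditional range of length at most $2$. By Lemma 1 and the Azuma–Hoeffding inequality, this sum has absolute value at most $\sqrt{2\Lambda c}$, except with probability $2e^{-\Lambda}$.

For the second sum, condition on the labels of all positions and on the clients at positions labeled $1$. This fixes $G_0$ and every $\theta_j$. The clients of $G_0$ still fill their positions uniformly at random. Client $i$ at such a position contributes $\omega\langle\theta_j,z_i-\mu^0\rangle$, where $j$ is the position's seat and $\omega\in\{0,\frac12,1\}$ is already fixed. Positions after seat $t$ have weight zero, and the weights of any one seat sum to at most one. Lemma 2(a) gives, except with probability $4e^{-\Lambda}$,
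$$\Big|\sum_{j\le t}\langle\theta_j,u_j\rangle\Big|\le C\sqrt{\Lambda V}+C\Lambda\varsigma,\qquad V=\sum_{j\le t}\theta_j^\top\Sigma\theta_j,\tag{3}$$
where $\Sigma=n_0^{-1}\sum_{i\in G_0}(z_i-\mu^0)(z_i-\mu^0)^\top$.

**Step 3: bounding $V$ backwards in time.** Drop the conditioning of Step 2. Expose the contested seats $rM\le t$ in decreasing order. At each one, reveal whether its labels are $(1,1)$, and reveal its two clients only if they are. Let $\mathcal G_r$ be the information available just before seat $rM$ is exposed, and let $U_r$ be the set of unrevealed clients. Then $\theta_{rM}$ is $\mathcal G_r$-measurable, and always $G_0\subseteq U_r$.

Given $\mathcal G_r$, the two clients at seat $rM$ form a uniform pair of distinct elements of $U_r$. Independently, their labels are $(1,1)$ with probability $1/4$. Put $X_r=\langle\theta_{rM},v_{rM}\rangle^2$, and let $\mu_r$ be the anchor mean of $U_r$. Pointwise,
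$$\bar X_r:=\mathbb E[X_r\mid\mathcal G_r]=\frac{\sum_{i\in U_r}\langle\theta_{rM},z_i-\mu_r\rangle^2}{8(|U_r|-1)}\ge\frac{n_0}{8n}\,\theta_{rM}^\top\Sigma\theta_{rM}.\tag{4}$$
The inequality keeps only the terms in $G_0$ and uses that the mean minimizes a sum of squared deviations.

We have $0\le X_r\le\varsigma^2$, and $e^{-x}\le1-x/2$ on $[0,1]$. Successive conditioning therefore gives
$$\mathbb E\exp\Big(\varsigma^{-2}\sum_r(\bar X_r/2-X_r)\Big)\le1.$$
Lemma 1 gives $\sum_rX_r\le c$. Hence $\sum_r\bar X_r\le2c+2\Lambda\varsigma^2\le4c$, except with probability $e^{-\Lambda}$.

Now $\theta_j=\theta_{rM}$ for $rM\le j<(r+1)M$, and each term of $V$ with $j<M$ is at most $\varsigma^2$. With $n_0\ge n/4$, (4) yields $V\le M\varsigma^2+128Mc$. By (2) and (3),
$$|\langle\theta,y_t\rangle|\le C\sqrt{M\Lambda\varsigma E}\le E/100.\tag{5}$$

We also need the Euclidean norm of $y_t$. By Lemma 1, the terms $\xi_jv_j$ contribute at most $2\sqrt{nc}$. By Lemma 2(b), under the conditioning used for (3), the terms $u_j$ contribute at most $C\varsigma\sqrt{n\Lambda}\le\sqrt{nc}$, except with probability $e^{-\Lambda}$. Thus
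$$\|y_t\|\le3\sqrt{nc}.\tag{6}$$

**Step 4: a union bound.** Call coordinate $k$ *large* if $\sum_i(z_i-\mu)_k^2>\varsigma^2/n$. Since $\sum_i\|z_i-\mu\|^2\le n\varsigma^2$, at most $n^2$ coordinates are large. Every other coordinate has $\sum_i|(z_i-\mu)_k|\le\varsigma\le E$, so it satisfies the claim in any order.

Require (5) for the basis vectors of the large coordinates and for the directions of all nonzero differences $z_i-z_{i'}$. These are at most $2n^2$ fixed vectors. Require (5) and (6) for all $t$ and for both running sums. Including Step 1, the failure probability is at most
$$(28n^3+4n+3)e^{-\Lambda}\le40n^3e^{-\Lambda}.$$
The rest of the proof is deterministic.

**Step 5: the actual walk.** Put $e_t=s_t-y_t$ and $\Delta_t=\hat v_t-v_t$. While the hypotheses of the lemma hold, $\|\Delta_t\|\le\rho$ and $\|\hat v_t\|\le1.02\varsigma\le\sqrt c$. We show by induction that no clipping occurs and that $\|e_t\|\le0.09E$.

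Assume this up to $t-1$. By (5), $|\langle y_{t-1},v_t\rangle|\le c/100$. By (6) and $\sqrt{nc}\le\sqrt2\,n\varsigma$,
$$|\langle s_{t-1},\hat v_t\rangle|\le c/100+3\rho\sqrt{nc}+0.09E\cdot1.02\varsigma<c.$$
So there is no clipping at $t$, and $\epsilon_t=\xi_t-\langle s_{t-1},\hat v_t\rangle/c$. With $\hat T_t=I-\hat v_t\hat v_t^\top/c$, subtracting the two recursions gives
$$e_t=\hat T_te_{t-1}-\frac{\langle\Delta_t,y_{t-1}\rangle}{c}\hat v_t+\Big(\xi_t-\frac{\langle v_t,y_{t-1}\rangle}{c}\Big)\Delta_t+(\hat u_t-u_t).$$
Unroll this recursion and bound the three kinds of terms.

- By Lemma 1 for the vectors $\hat v_j$, the first kind contributes at most $\sqrt{cn}\cdot3\rho\sqrt{nc}/c=3n\rho$.
- The second kind has coefficients of absolute value at most $3$, and contributes at most $3n\rho$.
- The third kind contributes at most $n\rho+n_0\|m^0-\mu^0\|$.

The total is at most $7n\rho+E/50=0.09E$, which completes the induction.

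Finally, Algorithm 1 maintains $s^0_t+s^1_t=\sum_{j\le t}(g_{\pi(j)}-m^{b_j})$. Therefore
$$\sum_{j\le t}(z_{\pi(j)}-\mu)=s_t^0+s_t^1+\sum_{j\le t}\Big[(z_{\pi(j)}-g_{\pi(j)})+(m^{b_j}-\mu^{b_j})+(\mu^{b_j}-\mu)\Big].$$
In a large coordinate, each $s_t^b$ is at most $0.1E$ in absolute value. By the hypotheses and (1), the three remaining sums are at most $0.01E$, $0.04E$ and $0.01E$. ∎

### C.2 Order Error in One Epoch

**Lemma 4.** Let the $N$ anchors lie within $\varsigma$ of their mean $\bar z$. Let $\Lambda\ge1$ and $E\ge C_0M\Lambda\varsigma$, and let the first centers be accurate. With probability at least $1-40N^4e^{-\Lambda}$, the following holds for all $t\le N$. If all reports for the first $t$ seats of the epoch are within $\rho=E/(100N)$ of their anchors, then
$$\Big\|\sum_{j\le t}(z_{\pi(j)}-\bar z)\Big\|_\infty\le5E.$$

*Proof.* There are at most $N$ sweeps. The set of clients entering a sweep is independent of that sweep's labels and order. Hence the events of Lemma 3 hold together with the stated probability.

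Later centers are accurate whenever earlier reports satisfy the hypothesis. Indeed, in $\sum_{i\in G_b}(m^b-z_i)$, the losers contribute the sum of their errors $g_i-z_i$. Each unreached client contributes at most $2\varsigma+\rho$ in norm. The total is at most $N\rho+2M\varsigma\le E/50$.

Let $Z$ be the centered sum of the seated anchors when a sweep starts, so that $Z=-n(\mu-\bar z)$. After $t$ more seats, the centered sum is
$$(1-t/n)Z+\sum_{j\le t}(z_{\pi(j)}-\mu),$$
with seats numbered within the sweep. Suppose $\|Z\|_\infty\le4E$, as holds initially. Lemma 3 bounds the display by $5E$ throughout the sweep, and by $4E$ at $t=A\ge n/4$. Induct over the sweeps. The last sweep adds at most $M\varsigma\le E$. ∎

Theorem 1(a) is Lemma 4 with exact reports and $\Lambda=\log(40N^4/\delta)$.

### C.3 Proof of Theorem 1(b)

Write $z_i=\sigma_i\varsigma$ and $Z_t=\sum_{j\le t}\sigma_{\pi(j)}$. A *window* is a block of $M^2$ consecutive seats among the first $N/4$. It lies in the first sweep, contains $M$ contests, and uses $M^2+M$ arrivals at fixed positions. Call it *heavy* if the signs of these arrivals sum to at least $2M$. Only $M$ of them are postponed, so **$Z$ rises by at least $M$ across a heavy window, under every rule.**

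For independent fair signs, a window is heavy with probability at least an absolute constant $p\in(0,1/4]$. This is because the probability is positive for each $M$ and has a positive limit by the central limit theorem.

Windows involve only the first $N/2$ arrivals. Let $Y_m$ denote a sum of $m$ independent fair signs. The law of the first $N/2$ actual signs has density at most
$$\frac{\max_a\Pr(Y_{N/2}=a)}{\Pr(Y_N=0)}\le\sqrt{\frac4{\pi N}}\cdot\sqrt{2N}<2\tag{7}$$
with respect to independent signs.

Take $\ell=\lfloor N/(4M^2)\rfloor$ consecutive disjoint windows starting at seat $1$. Group them into runs of $k=\lfloor\log\ell/(2\log(1/p))\rfloor$, so that $p^k\ge\ell^{-1/2}$. By (7), the probability that no run is entirely heavy is at most $2\exp(-\lfloor\ell/k\rfloor\ell^{-1/2})$. This is at most $1/2$ when $C_1$ is large. Across a heavy run, $Z$ rises by at least $kM$ between two multiples of $S$. At one of them, $|Z|\ge kM/2$. ∎

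## D Theorem 2

### D.1 Parameter Deviation

In epoch $q$, take the anchors $z_i=\nabla f_i(x_q)$ and put $\rho=E_q/(100N)$. The labels of this epoch have influenced neither $x_q$ nor $E_q$. We may therefore apply Lemma 4 conditionally on $x_q$ and $E_q$. Its event is defined without reference to the accuracy of the centers, and it holds in all $Q$ epochs with probability at least $1-\delta$. We work on this event.

**Lemma 5.** The point $x_{q+1}$, and every point where a gradient is evaluated in epoch $q$, lie within $9\alpha E_q$ of $x_q$ in $\|\cdot\|_\infty$.

*Proof.* We induct over epochs, then seats, then local steps. For $q\ge1$, the evaluation points of epoch $q-1$ are within $18\alpha E_{q-1}\le36\alpha E_q$ of $x_q$. The reports of that epoch are therefore within $36\kappa E_q/N\le\rho$ of the present anchors. For $q=0$ they equal the anchors. Hence the first centers are accurate, and
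$$N\|\nabla f(x_q)\|\le N\|\bar g_q\|+N\rho\le1.01E_q.$$

A gradient evaluated within $9\alpha E_q$ of $x_q$ is within $9\kappa E_q/N\le\rho$ of its anchor. By induction, Lemma 4 thus applies to all seats filled so far. The current server model satisfies
$$\|w-x_q\|_\infty\le\alpha\big(5E_q+N\|\nabla f(x_q)\|+N\rho\big)\le6.02\,\alpha E_q.$$
The local steps already taken by the current client, whether it is later seated or not, add at most
$$\alpha S\big(\varsigma+\|\nabla f(x_q)\|+\rho\big)\le2.02\,\alpha E_q.$$
So its next evaluation point is within $9\alpha E_q$ of $x_q$. After the last seat, the bound on $w$ covers $x_{q+1}$. ∎

### D.2 Proof of Theorem 2

We have $x_{q+1}=x_q-\tau\bar g_{q+1}$, and Lemma 5 gives $\|\bar g_{q+1}-\nabla f(x_q)\|\le9\kappa E_q/N$. Assumption 1 makes $f$ $L$-smooth in the Euclidean norm. Since $L\tau\le1/2$,
$$f(x_{q+1})\le f(x_q)-\frac\tau2\|\nabla f(x_q)\|^2-\frac\tau4\|\bar g_{q+1}\|^2+\frac{81\tau\kappa^2E_q^2}{2N^2}.\tag{8}$$
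By convexity of the square, $E_q^2\le\frac12E_{q-1}^2+4E_*^2+4N^2\|\bar g_q\|^2$. Hence
$$\sum_{q<Q}E_q^2\le8QE_*^2+8N^2\sum_{q<Q}\|\bar g_q\|^2.$$
Summing (8) now gives
$$\sum_{q<Q}\|\nabla f(x_q)\|^2+\frac12\sum_{q=1}^{Q}\|\bar g_q\|^2\le\frac{2F_0}\tau+648\kappa^2\Big(\frac{QE_*^2}{N^2}+\sum_{q<Q}\|\bar g_q\|^2\Big).$$
Here $648\kappa^2\le1/2$ and $\bar g_0=\nabla f(x_0)$. The last sum is therefore absorbed by the left side, leaving at least $\frac12\sum_{q<Q}\|\nabla f(x_q)\|^2$. Divide by $Q/2$ and use $\tau=\kappa/L$. ∎

## E Theorem 3

### E.1 Construction

Let $W=96/p$, with $p$ from Appendix C.3. Fix functions $\psi_1,\dots,\psi_4$ on $\mathbb R$, with bounded first and second derivatives, such that:

- $\psi_1\ge-2$, and $\psi_1(y)=-y$ for $y\le1$;
- $\psi_2\ge0$, $\psi_2(0)=0$, and $\psi_2'(z)=\operatorname{sign}z$ for $|z|\ge1$;
- $\psi_3$ is bounded and nonnegative, and $\psi_3'=W$ on $[0,1]$;
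- $\psi_4$ is even, nondecreasing in $|z|$, zero for $|z|\le1$, and one for $|z|\ge2$.

Put $\Psi(y,z)=\psi_1(y)+\psi_2(z)+\psi_3(y)\psi_4(z)$. Then $\Psi(0)-\inf\Psi\le2$. For an absolute constant $B\ge1$, we have $\|\nabla\Psi\|\le B$ and $\|\nabla\Psi(u)-\nabla\Psi(u')\|\le B\|u-u'\|_\infty$. Moreover,
$$\|\nabla\Psi(y,z)\|\ge1\quad\text{whenever }y\le1.\tag{9}$$
Indeed, $\partial_y\Psi=-1$ if $|z|\le1$, and $|\partial_z\Psi|\ge1$ otherwise.

Let half of the signs $\sigma_i$ be $1$ and half be $-1$. For $\lambda,r>0$, define
$$f_i(x)=\lambda r\,\Psi(x/r)+\sigma_i\varsigma\,x^{(2)},\qquad x_0=0,$$
where $x^{(2)}$ is the second coordinate. Assumption 1 holds if $\lambda B/r\le L$ and $2\lambda r\le F_0$. Write $x_q/r=(y_q,z_q)$. By (9), $\|\nabla f(x_q)\|\ge\lambda$ whenever $y_q\le1$. We give two choices of $(\lambda,r)$ that keep $y_q\le1$.

### E.2 Proof of Theorem 3

**First choice.** Let
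$$\lambda^2=\frac{LF_0}{2B\max\{1,\kappa Q\}},\qquad r=\frac{B\lambda\max\{1,\kappa Q\}}{L}.$$
In $Q$ epochs, $y_q$ moves by at most $Q\tau\lambda B/r\le1$.

**Second choice.** Let
$$\lambda=\min\Big\{\sqrt{\frac{LF_0}{6B}},\ \frac{\kappa H\varsigma}{45BN}\Big\},\qquad r=\frac{3B\lambda}{L}.$$
Consider the $NK$ evaluation points of the seated clients in epoch $q$, in units of $r$. The term $\Psi$ displaces each of them from $(y_q,z_q)$ by at most $\tau\lambda B/r\le1/3$. At local step $k$ of client $i$ in round $j+1$, the second coordinate is therefore within $1/3$ of
$$z_q-\frac{\alpha\varsigma}{r}\big(Z_{jS}+\sigma_ikS/K\big),\tag{10}$$
where $Z_t$ is the sum of the first $t$ seated signs in this epoch.

Our choice gives $\alpha\varsigma/r\ge15/H$. If the bracket in (10) differs by at least $H/3$ at two points, their second coordinates differ by more than $4$. Then $\psi_4=1$ at one of them.

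We claim that, in every epoch, $\psi_4=1$ at a fraction at least $1/W$ of the points.

*Setting 1.* For each client, pair steps $k$ and $k+\lfloor K/2\rfloor$ for $0\le k<\lfloor K/2\rfloor$. Since $\lfloor K/2\rfloor\ge K/3$, the brackets in a pair differ by at least $S/3$. The fraction is at least $1/3$.

*Setting 2.* Consider the windows of Appendix C.3 that start at seats $jS+1$. Each of the $M^2/S$ residue classes of $j$ modulo $M^2/S$ contains at least $N/(8M^2)$ disjoint windows. By Chernoff's bound and (7), every class in every epoch has at least $pN/(16M^2)$ heavy windows, except with probability
$$2NQ\exp\big(-pN/(64M^2)\big)\le1/2.$$
Each epoch then has at least $pN/(16S)$ heavy windows.

For such a window, compare rounds $j+1$ and $j+1+M^2/S$, using only the steps $k\le K/3$. Since $S\le M$, any bracket from one round differs from any bracket from the other by at least $M-2S/3\ge M/3$. Hence, in at least one of the two rounds, all these points have $\psi_4=1$. They make up at least a third of that round's points. Each round is used by at most two windows, so the fraction is at least
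$$\frac{pN}{16S}\cdot\frac12\cdot\frac13\cdot\frac SN=\frac1W.$$

This proves the claim. We now show by induction that $y_q\le2/3$. If $y_q\le1/3$, then $y_{q+1}\le2/3$ by the displacement bound. If $1/3\le y_q\le2/3$, all the points have first coordinate in $[0,1]$, where $\partial_y\Psi=-1+W\psi_4(z)$. By the claim, the average of this derivative is nonnegative, so $y_{q+1}\le y_q$.

**Combining the choices.** Put $X=LF_0/(\kappa Q)$ and $Y=(\kappa H\varsigma/N)^2$. The larger of the two values of $\lambda^2$ is at least an absolute constant times $\min\{LF_0,\max\{X,Y\}\}$. The theorem follows from
$$X\ge\frac{LF_0}{Q},\qquad \max\{X,Y\}\ge X^{2/3}Y^{1/3}=\Big(\frac{LF_0H\varsigma}{NQ}\Big)^{2/3}.\qquad∎$$
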